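# A Sharp Stability Threshold for Log-Linear Point Process Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network in which each event multiplies the rates of later events. This log-linear Hawkes process is a standard model for neural spike trains. Excitation can make it explode, so learning guarantees have relied on forbidding excitation or saturating the rates. This paper identifies when neither device is needed. Let $A$ be the matrix of instantaneous interactions, and let $\gamma(A)$ be the largest value of the zero-sum games given by its principal submatrices. We show that (1) no subnetwork explodes if $\gamma(A)<0$, while some subnetwork explodes if $\gamma(A)>0$; (2) for a class of kernels that includes exponential and power-law memory, $\gamma(A)<0$ gives time-uniform bounds on all moments of the rates and, under a decay condition, a unique stationary law; and (3) with exponential memory, regularized maximum likelihood learns these networks without saturation. The criterion allows arbitrarily strong excitation. For symmetric networks, and for networks with excitatory cross-connections, it decides whether the network itself explodes. It also marks the onset of clipping in finely binned saturated models.

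## 1 Introduction

Spike trains, crime reports and social media posts all record events that can trigger or suppress further events. A widely used model takes the logarithm of each node's event rate to be a linear function of the past [23]. This choice accommodates inhibition and makes the log-likelihood concave. Its weakness is that excitation feeds back through an exponential, and fitted models can run away when simulated [8].

Learning theory has worked around this problem. Hall, Raskutti and Willett [9] require every interaction to be inhibitory. Mark, Raskutti and Willett [14] admit excitation by clipping past counts. They find that learning breaks down once clipping becomes frequent, and they point out that their bounds reflect the size of the coefficients but not the feedback structure of the network. This leaves a basic question: *which networks need saturation at all?*

For a linear Hawkes process, stability is decided by a spectral radius. We find the corresponding quantity for log-linear networks. Suppose an event at node $j$ immediately adds $A_{mj}$ to the log-rate of node $m$. Define
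$$\gamma(A)=\max_{x\ge 0,\ \sum_j x_j=1}\ \ \min_{m:\,x_m>0}\,(Ax)_m .\tag{1.1}$$
Thus $\gamma(A)<0$ means that every mixture of events lowers the rate of at least one node taking part in it. We prove that this static condition excludes every form of explosion, including those in which activity moves between groups of nodes. We also prove that the threshold $\gamma(A)=0$ is sharp.

### 1.1 Relationship to Prior Work

The classical theory of Brémaud and Massoulié [3] assumes a Lipschitz or bounded link. Results that exploit inhibition [6, 19] concern the rectified linear link, for which stationarity with general signed kernels is undecidable [1]. Recent network recovery guarantees [13, 17] concern linear models. None of these covers an exponential link with excitation.

Gerhard, Deger and Truccolo [8] study the log-linear model through a quasi-renewal approximation. The closest rigorous work is by Bielecki, Jakubowski, Kirchner and Niewęgłowski [2], who treat a single node. They relate explosion to the sign of the kernel near zero, and prove stability when initial self-inhibition is strong enough. Their kernels may have delayed excitation, which our stationarity theorem does not cover. Log-linear growth and birth–death chains on graphs are studied in [11, 15]. We know of no earlier sharp criterion for log-linear Hawkes networks with a general signed interaction matrix.

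Several of our ingredients are classical.

- The condition $\gamma(A)<0$ says that $-A$ is *strictly semimonotone*, or equivalently *completely-S* [7]. This class governs the existence of reflected Brownian motion in an orthant [22].
- Our use of all subgames recalls Robinson's analysis of fictitious play [20].
- The memory argument is the continuous form of Kaluza's theorem [12, 5].
- The bound for symmetric networks uses Ruelle's idea of a stable pair potential [21].
- The last step of the estimation proof is the standard cone argument [18].

### 1.2 Main Contributions

- We prove a sharp explosion and stability threshold for any number of nodes and any pattern of signs (Theorem 3.1). The main tool is an explicit Lyapunov function (Lemma 3.2).
- We show that the threshold applies to the network itself when interactions are symmetric or cross-connections are excitatory (Theorems 4.1 and 4.2).
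- We give a high-dimensional learning bound for the unsaturated model (Theorem 4.4).
- We show that the same threshold governs clipping in the ARMA$(1,1)$ model of [14] when bins are short (Theorem 5.1).

### 1.3 Notation

For a nonempty $S\subseteq\{1,\dots,M\}$, let $A_S$ be the principal submatrix on $S$ and $\mathcal P(S)$ the set of probability vectors supported in $S$. The coordinate vectors are $e_j$. For $u\in\mathbb R^M$, put $u^*=\max_m u_m$ and $u^+=\max(u^*,0)$. Convolution on $[0,\infty)$ is written $q*h$. Positive constants $C,c$ may change from line to line.

## 2 Model Formulation

Events occur at times $0<\tau_1<\tau_2<\cdots$ on nodes $m_1,m_2,\dots$. Node $m$ has intensity
$$\lambda_m(t)=e^{u_m(t-)},\qquad u_m(t)=\nu_m+\sum_{\tau_k\le t}h_{m,m_k}(t-\tau_k).\tag{2.1}$$
This is the continuous-time model in Section 6 of [14]. The baseline $\nu$ lies in $\mathbb R^M$, and the kernel $h:[0,\infty)\to\mathbb R^{M\times M}$ is locally Lipschitz. We put $A=h(0)$. The number of events at node $m$ in an interval $I$ is $N_m(I)$. We write $N=\sum_mN_m$ and $N(t)=N(0,t]$.

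### 2.1 Explosion and stationarity

The network *explodes* if $\lim_n\tau_n<\infty$ with positive probability. The *subnetwork* on $S$ is obtained by deleting all other nodes, and the whole network counts as a subnetwork. A *stationary version* is a stationary simple point process on $\mathbb R$ with intensity (2.1), where the sum runs over the entire past.

### 2.2 Regularized optimization formulation

For estimation we take $h(t)=Ae^{-t}$ and, as in [14], treat $\nu$ as known. Then $u=\nu+Ag$, where $g_j(t)=\int_{(0,t]}e^{-(t-r)}dN_j(r)$. Let $\mathcal A$ be the set of matrices whose rows have $\ell_1$ norm at most $a$. The estimator is
$$\widehat A\in\arg\min_{A'\in\mathcal A}\ \frac1T\sum_m\Big[\int_0^Te^{\nu_m+(A'g(t))_m}dt-\int_0^T(A'g(t-))_m\,dN_m(t)\Big]+\eta\sum_{m,j}|A'_{mj}|.\tag{2.2}$$
This is a convex problem, and nothing in it is clipped.

## 3 Stability bounds

### 3.1 Game values

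By the minimax theorem, the zero-sum game $A_S$ has value
$$v(S)=\max_{x\in\mathcal P(S)}\min_{m\in S}(Ax)_m=\min_{y\in\mathcal P(S)}\max_{j\in S}(y^\top A)_j.$$
Each $v(S)$ is at most $\gamma(A)$, and each $x$ in (1.1) is feasible for $S=\operatorname{supp}x$. Hence
$$\gamma(A)=\max_Sv(S),\tag{3.1}$$
so $\gamma(A)$ is computed by finitely many linear programs.

Take an inclusion-minimal $S$ attaining (3.1), with optimal strategies $x$ and $y$. By minimality, $x$ is positive on all of $S$. Since $y^\top Ax=\gamma(A)$ and $(y^\top A)_j\le\gamma(A)$ on $S$, we obtain
$$(y^\top A)_j=\gamma(A)\quad\text{for all }j\in S.\tag{3.2}$$
In particular, $\gamma(A)=0$ forces a principal minor to vanish. The critical matrices therefore form a Lebesgue null set.

### 3.2 Assumptions

The explosion criterion needs no further assumptions. Long-run behavior also depends on the shape of the kernel. Call $\phi:[0,\infty)\to(0,1]$ a *profile* if it is $C^2$, nonincreasing and log-convex, with $\phi(0)=1$. Examples are $e^{-\beta t}$, $(1+t)^{-p}$ and finite mixtures of these.

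**Assumption 1 (No delayed excitation).** For each $m$ there is a profile $\phi_m$ such that $h_{mj}/\phi_m$ is nonincreasing for every $j$.

This holds for $h_{mj}=A_{mj}\phi_m$ with any matrix $A$. It also holds for $h_{mj}(t)=A_{mj}e^{-\beta_{mj}t}$ if, within each row, excitatory inputs decay at least as fast as inhibitory ones.

Some such condition is necessary. If a single node with an integrable kernel has finite stationary rate $r$, Jensen's inequality gives $r\ge\exp(\nu+r\int h)$. This is impossible when $e^\nu\int h>1/e$, whatever the sign of $h(0)$.

**Assumption 2 (Decay of memory).** There is a nonincreasing $H:[0,\infty)\to[0,\infty)$ with $|h_{mj}|\le H$ for all $m,j$ and $\int_0^\infty(1+t)H(t)\,dt<\infty$.

### 3.3 General result

**Theorem 3.1.** *Consider the network (2.1) with $A=h(0)$.*

*(a) If $\gamma(A)<0$, then no subnetwork explodes.*

*(b) Suppose $\gamma(A)<0$ and Assumption 1 holds. For every $\theta>0$ and $\nu_{\max}\in\mathbb R$ there is a constant $C$ such that*
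$$\mathbb E\,\lambda_m(t)^\theta\le C,\qquad \mathbb E\,e^{\theta N(t,t+1]}\le C$$
*for all $m$, all $t>0$ and all baselines with $\nu^*\le\nu_{\max}$.*

*(c) If Assumption 2 also holds, there is exactly one stationary version with finite mean rates. The law of the events after time $t$, shifted back by $t$, converges to the stationary law on $(0,\infty)$ in total variation.*

*(d) If $\gamma(A)>0$, some subnetwork explodes for every baseline. In the full network, $\mathbb E N(1)$ tends to infinity as the baselines of the remaining nodes tend to $-\infty$, so the conclusion of (b) fails.*

Parts (b) and (c) pass to subnetworks, because $\gamma(A_S)\le\gamma(A)$. The criterion does not involve the baselines. It is unchanged when the columns of $A$ are multiplied by positive constants, and it is preserved when inhibition is added.

**Proof overview.** When rates are high, the next event nearly always occurs at a node whose log-rate is close to the maximum. If these nodes form the set $S$, the optimal strategy $y$ of the game $A_S$ gives a weighted log-rate $y\cdot u$ that each of their events lowers. The difficulty is that $S$ keeps changing. The next lemma joins the strategies of all subgames into a single function.

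**Lemma 3.2.** *Suppose $\gamma(A)\le-\mu<0$ and $|A_{mj}|\le a$. For each $\theta>0$ there are a function $F:\mathbb R^M\to\mathbb R$ and constants $C,c$, depending only on $(M,a,\mu,\theta)$, with the following properties.*

*(i) $F$ is the maximum of a constant and finitely many affine pieces $y\cdot u+c_y$, where $y$ is a probability vector and $0\le c_y\le C$. Moreover $u^+\le F(u)\le u^++C$.*

*(ii) If the piece $y\cdot u+c_y$ attains this maximum at $u$, then $u_m\ge0$ whenever $y_m>0$.*

*(iii) For every $u$,*
$$\sum_je^{u_j}\Big(e^{\theta[F(u+Ae_j)-F(u)+\mu/4]}-1\Big)\le C-c\,e^{F(u)}.\tag{3.3}$$

By (i), $F$ is convex, coordinatewise nondecreasing and 1-Lipschitz in the maximum norm.

## 4 Examples

### 4.1 Specific networks

**Example 1: Strong excitatory loops.** For two nodes, $\gamma(A)<0$ exactly when both diagonal entries are negative and $\max(A_{12},0)\max(A_{21},0)<A_{11}A_{22}$.

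In any dimension, the minimum in (1.1) is at most $x^\top Ax$. It therefore suffices that $A+A^\top$ be negative definite, and the antisymmetric part can be arbitrary. For instance, take a ring of at least three nodes with $A_{mm}=-1$, in which each node excites its successor by $w$ and inhibits its predecessor by $w$. Then $\gamma(A)<0$ for every $w$.

**Example 2: Symmetric networks.** Here the classification is complete, including the critical case.

**Theorem 4.1.** *Let $A$ be symmetric. Then $\gamma(A)$ is the maximum of $x^\top Ax$ over probability vectors.*

*(a) If $\gamma(A)>0$, the network itself explodes for every baseline.*

*(b) If $\gamma(A)\le0$ and $h=A\phi$ for a profile $\phi$, then for all $T$,*
$$\mathbb E N(T)\le T\sum_me^{\nu_m-A_{mm}/2}.$$

The bound in (b) does not involve the cross-connections. Unlike in a linear Hawkes process, mean activity stays bounded all the way to the threshold.

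As an illustration, let $A=-I+\sigma W$, where $W$ is drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/M$. The maximum of $x^\top Wx$ over nonnegative unit vectors converges in probability to $\sqrt2$ [16]. Large networks therefore have their threshold at $\sigma=1/\sqrt2$. Below it, the mean rate per node is at most $e^{\nu^*+1/2+o(1)}$, although the excitatory row sums have order $\sqrt M$.

**Example 3: Excitatory cross-connections.**

**Theorem 4.2.** *Suppose $h_{mj}\ge0$ for $m\ne j$. Then $\gamma(A)$ has the same sign as the largest real part of an eigenvalue of $A$. If this sign is positive, the network itself explodes for every baseline.*

**Example 4: Why subnetworks appear.** Let $\nu=0$ and $h(t)=Ae^{-t}$ with $A=\begin{pmatrix}1&-2\\3&-4\end{pmatrix}$. Node 1 explodes on its own, but the pair does not.

To see this, put $x(t)=e^tg(t)$, so that $u_1-u_2=-2e^{-t}(x_1-x_2)$. Before time $T$, if $|x_1-x_2|>\sqrt n$, the $n$th event widens this gap with probability at most $\exp(-2e^{-T}\sqrt n)$. By Borel–Cantelli, an explosion before $T$ would have $|x_1-x_2|=O(\sqrt n)$ and $x_1+x_2\ge n$. Both log-rates would then tend to $-\infty$, which is incompatible with explosion.

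### 4.2 Sparse estimation

The constants in Theorem 3.1 depend on $M$. For high-dimensional bounds we apply the criterion within groups of nodes.

**Assumption 3 (Stable modules).** We have $h(t)=Ae^{-t}$, $A\in\mathcal A$ and $|\nu_m|\le a$. The nodes can be partitioned into modules of size at most $M_0$ such that, for some $\mu>0$, every module $B$ satisfies
$$\gamma(A_B)\le-\mu,\qquad \sum_{j\notin B}w_{Bj}\le\mu/8,\quad\text{where } w_{Bj}=\max_{m\in B}\max(A_{mj},0).$$

With a single module, this covers every matrix with $\gamma(A)<0$. Inhibition between modules is limited only by $a$, and out-degrees are unrestricted. The estimator does not use the partition.

The following bound takes the place of clipping.

**Lemma 4.3.** *Under Assumption 3, for all $\kappa,p\ge1$ there are $K,C$, depending only on $(a,\mu,M_0,\kappa,p)$, such that for $T\ge1$,*
$$\mathbb P\Big(\max_j\int_0^{T+1}e^{\kappa g_j(t)}dt>KT\Big)\le CMT^{-p}.$$

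**Theorem 4.4 (Learning rate without saturation).** *Suppose Assumption 3 holds and $A$ has $s$ nonzero entries, at most $d$ in each row. For each $\epsilon>0$ there are $C_1,C_2$, depending only on $(a,\mu,M_0,\epsilon)$, with the following property. If*
$$\eta=C_1\sqrt{\log(MT)/T}\quad\text{and}\quad T\ge C_2\big(M^\epsilon+d^2\log(MT)\big),$$
*then with probability at least $1-1/(MT)$,*
$$\|\widehat A-A\|_F^2\le C_2\,d^2\,\frac{s\log(MT)}{T}.$$

For bounded in-degree, this is the usual sparse regression rate. The bound in [14] for the saturated discrete-time model has order $s\log^6(MT)/T$, with constants that diverge with the clipping level.

## 5 Connections to the Saturated Discrete-Time Model

The saturated ARMA$(1,1)$ model of [14], with bin width $\Delta\in(0,1]$ and integer clipping level $\tilde U\ge1$, can be written as
$$X_{t+1,m}\sim\text{Poisson}(\Delta e^{u_{t,m}}),\qquad u_{t+1}=\alpha u_t+(1-\alpha)\nu+A\min(X_{t+1},\tilde U),$$
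with $u_0=\nu$ and conditionally independent counts. Binning the kernel $Ae^{-\beta t}$ corresponds to $\alpha=e^{-\beta\Delta}$. If any entry of $A$ is positive, the worst-case rate used in [14] then grows exponentially in $1/\Delta$. Actual clipping is governed by $\gamma(A)$.

**Theorem 5.1.** *Let $T_{\rm clip}$ be the first bin in which some count exceeds $\tilde U$.*

*(a) If $\gamma(A)<0$, then for all $\alpha\in[0,1]$, $\Delta\in(0,1]$, integers $T\ge1$ and baselines with $\nu^*\le\nu_{\max}$,*
$$\mathbb P(T_{\rm clip}\le T)\le C\,T\Delta^{\tilde U+1},$$
*where $C$ depends only on $(A,\nu_{\max},\tilde U)$.*

*(b) If $\gamma(A)>0$ and $\alpha=e^{-\beta\Delta}$, then some subnetwork satisfies $\mathbb P(T_{\rm clip}>k\lceil1/\Delta\rceil)\le e^{-ck}$ for all integers $k\ge1$ and all small $\Delta$, with $c$ independent of $k$ and $\Delta$.*

The bound in (a) has the same order as for a constant-rate Poisson process. In physical time, the first clipping takes at least order $\Delta^{-\tilde U}$ below the threshold, while in (b) it takes at most order one.

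## 6 Conclusion

The sign of $\gamma(A)$ separates log-linear networks that limit their own activity from those containing an explosive subnetwork. Under the stated memory assumptions, networks below the threshold are stationary and can be learned without saturation.

Some cases remain open. We settle the critical case $\gamma(A)=0$ only in the symmetric setting of Theorem 4.1. Outside Theorems 4.1 and 4.2, we do not decide when inhibition can hold an explosive subnetwork in check, as it does in Example 4. Our constants grow quickly with module size, and we do not claim that the factor $d^2$ in Theorem 4.4 is optimal.

## A Proofs

The *drift* of a process is its time derivative between events, plus the sum over $j$ of $\lambda_j$ times the jump that an event at $j$ would cause. A process minus its integrated drift is a local martingale. We localize at the times $\tau_n$, before which all quantities below are bounded on bounded time intervals.

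### A.1 Proof of Lemma 3.2

Note that $\mu\le a$, since $\gamma(A)\ge A_{11}\ge-a$. By (3.1), each nonempty $S$ has a strategy $y\in\mathcal P(S)$ with $(y^\top A)_j\le-\mu$ on $S$. Mix it with the uniform distribution on $S$, giving the latter weight $\mu/(4a)$. The result $y^S$ satisfies
$$y^S_j\ge\delta:=\frac{\mu}{4aM},\qquad y^S\cdot Ae_j\le-\frac\mu2\qquad(j\in S).\tag{A.1}$$
Choose $L>0$ with $Me^{-L+\theta(a+\mu/4)}\le\frac12(1-e^{-\theta\mu/4})$. Define
$$c_1=0,\qquad c_{k+1}=c_k+\frac{c_k+2a}{\delta}+L+2a+1,\qquad F_0(u)=\max_{S\neq\emptyset}\big(y^S\cdot u+c_{|S|}\big).$$
Then $u^*\le F_0(u)\le u^*+c_M$, where the lower bound comes from singletons.

Call $S$ *active* at $u$ if $y^S\cdot u+c_{|S|}\ge F_0(u)-2a$. For an active set,
$$\delta\big(u^*-\min_{m\in S}u_m\big)\le u^*-y^S\cdot u\le c_{|S|}+2a.\tag{A.2}$$

We claim that an active set contains every $j$ with $u_j\ge u^*-L$. Suppose it omits such a $j$, and put $S'=S\cup\{j\}$. By (A.2),
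$$y^{S'}\cdot u+c_{|S|+1}\ge u^*-\frac{c_{|S|}+2a}{\delta}-L+c_{|S|+1}=u^*+c_{|S|}+2a+1.$$
The right side exceeds $F_0(u)$ because $S$ is active. This contradicts the definition of $F_0$ and proves the claim.

Both $F_0$ and its pieces change by at most $a$ when $Ae_j$ is added to $u$. Hence a set attaining $F_0(u+Ae_j)$ is active at $u$. The claim and (A.1) give
$$F_0(u+Ae_j)\le F_0(u)-\mu/2\qquad\text{whenever }u_j\ge u^*-L.\tag{A.3}$$

Put $D=c_M+(c_M+2a)/\delta$ and $F=\max(F_0,D)$. Property (i) is immediate. If the piece of $S$ attains $F(u)$, then $u^*\ge D-c_M$, so (A.2) gives (ii).

For (iii), first suppose $F_0(u)\ge D+a$. Then $F=F_0$ at $u$ and at every $u+Ae_j$. By (A.3), the terms of (3.3) with $u_j\ge u^*-L$ sum to at most $-(1-e^{-\theta\mu/4})e^{u^*}$. The other terms sum to at most $Me^{u^*-L+\theta(a+\mu/4)}$. By the choice of $L$, the total is at most $-ce^{F(u)}$.

If instead $F_0(u)<D+a$, both $e^{F(u)}$ and the left side of (3.3) are bounded, and it suffices to enlarge $C$. ∎

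### A.2 A supporting lemma on memory

**Lemma A.1.** *Let $\phi$ be a profile and $b=-\phi'(0)$. There is a continuous $q\ge0$ with $\int_0^\infty q\le b$ such that*
$$f'+bf\le q*f\quad\text{almost everywhere}$$
*for every locally Lipschitz $f$ with $f/\phi$ nonincreasing.*

**Proof.** Let $q$ be the continuous solution of the linear Volterra equation
$$q+q*\phi'=\phi''+b\phi'.$$
Integrating gives $q*\phi=\phi'+b\phi$. By log-convexity, $\rho=-\phi'/\phi$ is nonincreasing. Adding $\rho(t)$ times the integrated equation to the original one yields
$$q(t)=\phi''(t)-\frac{\phi'(t)^2}{\phi(t)}+\int_0^tq(r)\,\phi(t-r)\,[\rho(t-r)-\rho(t)]\,dr.$$
The forcing term and the kernel are nonnegative, so Picard iteration gives $q\ge0$.

Taking Laplace transforms at $z>0$ gives $\hat q\hat\phi=z\hat\phi-1+b\hat\phi\le b\hat\phi$, because $\phi\le1$. Letting $z\downarrow0$ gives $\int q\le b$.

Finally, write $f=\psi\phi$ with $\psi$ nonincreasing. Then
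$$f'(t)+bf(t)\le\psi(t)(q*\phi)(t)\le\int_0^tq(r)\psi(t-r)\phi(t-r)\,dr=(q*f)(t).\qquad∎$$

### A.3 Proof of Theorem 3.1

In parts (a)–(c), take $\mu=-\gamma(A)$ and write $F(t)=F(u(t))$.

**Part (a).** Use Lemma 3.2 with $\theta=1$. Since $z\le e^z-1$, events contribute at most $C$ to the drift of $F(t)+\mu N(t)/4$. On a fixed interval $[0,T]$, the Lipschitz property of $h$ gives $F'(t)\le CN(t)$ between events. As $F\ge0$,
$$\mathbb EN(t\wedge\tau_n)\le C+C\int_0^t\mathbb EN(r\wedge\tau_n)\,dr\qquad(t\le T).$$
Gronwall's inequality bounds the left side uniformly in $n$, which excludes explosion. The same argument applies to each subnetwork.

**Part (b).** Let $b_m,q_m$ be given by Lemma A.1 for $\phi_m$. Summing that lemma over past events gives, between events,
$$u_m'(t)\le-b_mu_m(t)+(q_m*u_m)(t)+\Big(b_m-\int_0^tq_m\Big)\nu_m.$$
The last term is at most $b_m\max(\nu_{\max},0)$. At almost every time, $F'$ is either zero or equal to $y\cdot u'$ for a maximizing piece. By Lemma 3.2(ii), the terms $-b_mu_m$ in that piece are nonpositive. With $q=\sum_mq_m$, we obtain
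$$F'(t)\le\Xi(t):=C+(q*u^+)(t).\tag{A.4}$$

Let $\Phi=e^{\theta F}$. By (3.3) and (A.4), the drift of $e^t\Phi(t)$ is at most
$$e^t\Phi\,(C+\theta\Xi-ce^F)\le Ce^t(1+\Xi)^{\theta+1}.$$
This inequality holds because the bracket is negative unless $e^F\le C(1+\Xi)$.

Put $R_n(t)=\sup_{r\le t}\mathbb E[\Phi(r);r<\tau_n]$, which is finite. Integrate the drift up to $\tau_n$ and apply Jensen's inequality to the integrable kernel $q$. This gives
$$R_n(t)\le C+C\sup_{r\le t}\mathbb E\big[u^+(r)^{\theta+1};r<\tau_n\big]\le C'+\tfrac12R_n(t),$$
where the last step uses $Cz^{\theta+1}\le C''+\frac12e^{\theta z}$ for $z\ge0$. Hence $R_n(t)\le2C'$. Letting $n\to\infty$, we find
$$\sup_t\mathbb Ee^{\theta u^+(t)}\le C\qquad\text{for every }\theta>0,\tag{A.5}$$
uniformly over $\nu^*\le\nu_{\max}$. This bounds the moments of the rates.

For the counts, (3.3) and (A.4) show that
$$Z(r)=\exp\Big(\theta F(r)+\frac{\theta\mu}4N(t,r]-\int_t^r(C+\theta\Xi)\Big),\qquad r\ge t,$$
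is a supermartingale. By Cauchy–Schwarz,
$$\big(\mathbb Ee^{\theta\mu N(t,t+1]/8}\big)^2\le\mathbb EZ(t)\cdot\mathbb E\exp\int_t^{t+1}(C+\theta\Xi).$$
Both factors are bounded by (A.5) and Jensen's inequality. Since $\theta$ is arbitrary, (b) follows.

**Part (c): existence.** Shift the process back by an independent uniform time in $[0,T]$. By (b), these laws are tight in the vague topology. Any subsequential limit as $T\to\infty$ is stationary and has finite mean rates.

For an interval $I$ of length at most one, (b) gives $\mathbb EN(I)^2\le C|I|$. Compensating the later event of each pair and applying Cauchy–Schwarz then gives $\mathbb E[N(I)(N(I)-1)]\le C|I|^{3/2}$. The limit inherits this bound, so it has no simultaneous events.

Realize the convergence almost surely by Skorokhod's theorem. At a fixed time, the contribution to $u$ from the last $k$ time units converges almost surely. The remainder has mean absolute value at most $C\sum_{i\ge k}H(i)$, uniformly in $T$. The intensities therefore converge in probability, and hence in $L^1$ by (b). Thus the identity
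$$\mathbb E\Big[\psi\cdot\Big(N_m(r,t]-\int_r^t\lambda_m\Big)\Big]=0$$
passes to the limit for every bounded function $\psi$ of finitely many counts before $r$. The limit is a stationary version.

**Part (c): convergence and uniqueness.** Let $Q$ be any stationary version with finite mean rates. Let $P_\omega$ be the law of its future given the past $\omega$, and let $P_\emptyset$ be the law of (2.1).

By the ergodic theorem, almost every past satisfies $N[-r,0]\le C(\omega)(1+r)$ for all $r\ge0$. Its contribution $\xi(t)$ to the future log-rates therefore obeys
$$\|\xi(t)\|_\infty\le C(\omega)\bar H(t),\qquad \bar H(t)=H(t)+\int_t^\infty H.$$
The function $\bar H$ is bounded and integrable. On $(0,T]$, the log-density of $P_\omega$ with respect to $P_\emptyset$ is
$$\sum_m\Big[\int_0^T\xi_m\,dN_m-\int_0^T(\lambda^\omega_m-\lambda^\emptyset_m)\,dt\Big],\qquad\lambda_m^\omega=e^{\xi_m}\lambda_m^\emptyset .$$
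Here $|\lambda_m^\omega-\lambda_m^\emptyset|\le C(\omega)\bar H\min(\lambda_m^\omega,\lambda_m^\emptyset)$. Mean rates are bounded under both $P_\emptyset$ and $Q$. So for almost every $\omega$, these integrals converge absolutely as $T\to\infty$, almost surely under both $P_\emptyset$ and $P_\omega$. By Theorem A.2, the two laws are equivalent.

Let $E$ belong to the future tail $\sigma$-field. Write $E_t$ for its shift back by $t$, and $\omega_t$ for the past seen from time $t$. Martingale convergence gives $P_{\omega_t}(E_t)\to1_E$, $Q$-almost surely. After replacing $E$ by its complement if necessary, $P_\emptyset(E_t)\ge1/2$ along a sequence $t\to\infty$. Along that sequence,
$$P_{\omega_t}(E_t)\ge\delta(\omega_t),\qquad \delta(\omega):=\inf\{P_\omega(G):P_\emptyset(G)\ge1/2\}.$$
Equivalence makes $\delta(\omega_t)$ almost surely positive, and its law does not depend on $t$. Thus $Q(E^c)\le Q(\delta<\varepsilon)$ for every $\varepsilon>0$, so $Q(E)=1$. The tail is therefore trivial under $Q$.

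Let $f$ be the density of $P_\emptyset$ with respect to $Q$ on $(0,\infty)$. By reverse martingale convergence, the conditional expectation of $f$ given the events after $t$ tends to $1$ in $L^1(Q)$. This is the stated convergence in total variation. It holds for every $Q$, so $Q$ is unique.

**Part (d).** Write $\gamma=\gamma(A)$ and take $S,y$ from (3.2). Choose $t_0\in(0,1]$ such that $(y^\top h(t))_j\ge\gamma/2$ for all $j\in S$ and $t\le t_0$. In the subnetwork on $S$,
$$\max_{m\in S}u_m(t)\ge y\cdot u(t)\ge y\cdot\nu+\frac\gamma2\sum_{j\in S}N_j(t)\qquad(t\le t_0).\tag{A.6}$$
Up to time $t_0$, the event count therefore dominates a pure birth process with rates $e^{y\cdot\nu+\gamma n/2}$. The holding times of that process have summable means, so it explodes before $t_0$ with some probability $p>0$.

In the full network, the rate of a node $m\notin S$ before time $\tau_n\wedge1$ is at most $e^{\nu_m+Cn}$. As these baselines tend to $-\infty$, we obtain $\liminf\mathbb P(N(1)\ge n)\ge p$ for every $n$. Hence $\mathbb EN(1)\to\infty$. ∎

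### A.4 Proof of Theorem 4.1

Example 1 shows that $\gamma(A)\le\max x^\top Ax$. At a maximizer, the first-order conditions give $(Ax)_m=x^\top Ax$ on the support of $x$. This proves equality.

**Part (a).** Let $x_n$ be the vector of counts after $n$ events, and put $z_n=x_n^\top Ax_n/n^2$. Note that $(Ax_n)^*\ge nz_n$. Call event $n+1$ *good* if its node $j$ satisfies $(Ax_n)_j\ge(Ax_n)^*-\sqrt n$. For a good event,
$$(n+1)^2z_{n+1}=n^2z_n+2(Ax_n)_j+A_{jj}\ge(n^2+2n)z_n-C\sqrt n.$$
Since $z_n$ is bounded, this gives $z_{n+1}\ge z_n-Cn^{-3/2}$.

Let $I(t)=\int_0^t(1+N(r))\,dr$. While $I(t)\le1$, the Lipschitz property of $h$ gives $\|u(t)-Ax_{N(t)}\|_\infty\le C_0$ for a fixed $C_0$. For every large $n_0$, there is positive probability that $z_{n_0}\ge3\gamma/4$ and $I(\tau_{n_0})\le1/2$. Condition on this, and stop when $I$ reaches $1$ or an event fails to be good.

Until this time, $z_n\ge\gamma/2$, so the total rate after $n$ events is at least $e^{\gamma n/2-C_0}$. The probability of stopping at an event that is not good, and the expected further growth of $I$, are respectively at most
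$$\sum_{n\ge n_0}Me^{2C_0-\sqrt n}\qquad\text{and}\qquad\sum_{n\ge n_0}(n+1)e^{C_0-\gamma n/2}.$$
Both are small for large $n_0$. So with positive probability we never stop, and infinitely many events occur by time $1$.

**Part (b).** For any finite set of events, let $x$ be its count vector and $x_{r,\ell}$ the count vector in $(r,r+\ell]$. Convexity gives $\phi(t)=\phi(\infty)+\int_t^\infty(\ell-t)\phi''(\ell)\,d\ell$ with $\phi''\ge0$. Therefore
$$\sum_{k,l}A_{m_km_l}\phi(|\tau_k-\tau_l|)=\phi(\infty)\,x^\top Ax+\int_0^\infty\!\!\int_{\mathbb R}x_{r,\ell}^\top Ax_{r,\ell}\,dr\,\phi''(\ell)\,d\ell\le0.$$
Apply this to the events up to $T\wedge\tau_n$. With $R_m=e^{\nu_m-A_{mm}/2}$, the left side equals $2\sum_k\log(\lambda_{m_k}(\tau_k)/R_{m_k})$. Taking expectations,
$$0\ge\mathbb E\int_0^{T\wedge\tau_n}\sum_m\lambda_m\log\frac{\lambda_m}{R_m}\,dt\ge\mathbb E\int_0^{T\wedge\tau_n}\sum_m(\lambda_m-R_m)\,dt.$$
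Thus $\mathbb EN(T\wedge\tau_n)\le T\sum_mR_m$. Let $n\to\infty$. ∎

### A.5 Proof of Theorem 4.2

Let $\sigma$ be the largest real part of an eigenvalue of $A$. By Perron–Frobenius, $Ax=\sigma x$ for some probability vector $x$. So $\sigma>0$ implies $\gamma(A)>0$, and $\sigma=0$ implies $\gamma(A)\ge0$.

Conversely, suppose $\gamma(A)\ge0$. A maximizer in (1.1) then satisfies $Ax\ge\gamma(A)x$ in every coordinate, because the off-diagonal entries are nonnegative. The Collatz–Wielandt formula gives $\sigma\ge\gamma(A)$. Hence the signs agree.

Events outside $S$ can only raise $y\cdot u$. So (A.6) holds in the full network, which explodes when $\gamma(A)>0$. ∎

### A.6 Proof of Lemma 4.3

First, $\gamma(A)<0$, so the process does not explode. Indeed, given a probability vector $x$, take a module $B$ of largest mass $z>0$. Some $m\in B$ with $x_m>0$ then has $(Ax)_m\le-\mu z+\mu z/8<0$.

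Let $F_B$ be the function of Lemma 3.2 for $A_B$ and $\theta=8\kappa/\mu$. Define
$$\xi_B=F_B(u_B)+\frac\mu4\sum_{m\in B}g_m-\sum_{j\notin B}w_{Bj}g_j,\qquad Z_B=e^{\theta\xi_B}.$$
There are three contributions to the drift of $Z_B$.

- An event at $j\notin B$ raises $F_B$ by at most $w_{Bj}$, so it cannot raise $Z_B$.
- By (3.3), events inside $B$ contribute at most $CZ_B$.
- Between events, $g'=-g$ and $u'=\nu-u$. Lemma 3.2(i) gives $F_B'\le C-F_B$, so $\xi_B'\le C-\xi_B$.

The drift is thus at most $Z_B(C-\log Z_B)\le C'-Z_B$. Consequently $\mathbb EZ_B(t)\le C$ for all $t$, and
$$\int_0^nZ_B\,dt\le C(1+n)+\mathcal M_B(n),\tag{A.7}$$
where $\mathcal M_B$ is the local martingale part of $Z_B$.

Since $F_B\ge0$, each $m\in B$ satisfies
$$g_m\le\frac4\mu\max(\xi_B,0)+\sum_{j\notin B}\frac{4w_{Bj}}\mu\, g_j.$$
The coefficients in the sum total at most $1/2$. Iterating, $g_m$ is at most $8/\mu$ times a deterministic convex combination of the variables $\max(\xi_B,0)$. By Jensen's inequality,
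$$e^{\kappa g_m}\le1+\sum_B\pi_{mB}Z_B,\qquad\pi_{mB}\ge0,\quad\sum_B\pi_{mB}=1.\tag{A.8}$$
As $\kappa$ is arbitrary, all exponential moments of $g_m(t)$ are bounded uniformly in $m,t,M$. By Jensen's inequality again, so are all moments of $e^{w\cdot g(t)}$ when $\|w\|_1$ is bounded. This covers $\lambda_j$, $Z_B$ and the derivative of $Z_B$ between events.

An event at $j$ changes $\xi_B$ by at most $C(1_{j\in B}+\sum_{m\in B}|A_{mj}|)$. These weights have bounded sum over $j$. Hence $\mathcal M_B$ is a true martingale, and both $Z_B$ and its drift are uniformly bounded in $L^{2p}$. The unit-time increments of $\mathcal M_B$ are therefore bounded in $L^{2p}$.

Theorem A.3 and Markov's inequality give $\mathbb P(\mathcal M_B(n)>n)\le Cn^{-p}$. Take $n=\lceil T+1\rceil$, apply a union bound over modules, and use (A.7) and (A.8). ∎

### A.7 Proof of Theorem 4.4

Put $\ell=\log(MT)$. Since $T\ge M^\epsilon$, we have $\ell\le C\log T$. Apply Lemma 4.3 with $\kappa=5a+2$ and $p=2+2/\epsilon$. With probability at least $1-1/(2MT)$, Jensen's inequality gives
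$$\int_0^Te^{w\cdot g}\,dt\le KT\qquad\text{whenever }\|w\|_1\le\kappa.\tag{A.9}$$
On the same event, $\max_j\sup_{t\le T}g_j(t)\le C\log T$, because $g_j$ stays at or above $g_j(t)/e$ throughout $[t,t+1]$.

**Deviation bound.** Let $S_{mj}=\int_0^Tg_j(t-)(dN_m-\lambda_m\,dt)$. By (A.9), the integrals of $g_j^2\lambda_m$, $\lambda_m$ and $1/\lambda_m$ are at most $CT$. Cauchy–Schwarz then gives $\int_0^T\lambda_m\,dt\ge cT$.

Apply Theorem A.4 to the integrands $1$ and $\min(g_j(t-),C\log T)$, and take a union bound. Outside a further event of probability $1/(2MT)$,
$$\max_{m,j}|S_{mj}|\le C\sqrt{T\ell},\qquad\min_jN_j(T)\ge cT.\tag{A.10}$$
Choose $C_1$ so that the first bound is at most $T\eta/2$.

**Curvature.** Fix a row $m$ and let $v$ be its estimation error, so $\|v\|_1\le2a$. Put $Y=v\cdot g$ and
$$\mathcal B=\frac1T\int_0^T\lambda_m(e^Y-1-Y)\,dt\ge\frac1{2T}\int_0^T\lambda_me^{-|Y|}Y^2\,dt.$$
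Since $dY=-Y\,dt+\sum_jv_j\,dN_j$, expanding $Y(T)^2$ gives
$$\sum_jv_j^2N_j(T)=Y(T)^2+2\int_0^TY\Big(Y-\sum_jv_j\lambda_j\Big)dt-2\sum_{j,k}v_jv_kS_{jk}.$$
The integrand is at most $|Y|W$, where $W=\sum_j|v_j|(g_j+\lambda_j)$. We have $W^2\le\|v\|_1\sum_j|v_j|(g_j+\lambda_j)^2$. Also, $(g_j+\lambda_j)^2\lambda_m^{-1}e^{|Y|}\le Ce^{w\cdot g}$ for some $w$ with $\|w\|_1\le5a+2$. Hence (A.9) gives
$$\int_0^TW^2\lambda_m^{-1}e^{|Y|}\,dt\le CT\|v\|_1^2.$$
Cauchy–Schwarz, (A.10) and $|Y(T)|\le C\|v\|_1\log T$ now yield
$$\|v\|_2^2\le C\|v\|_1\sqrt{\mathcal B}+C\|v\|_1^2\sqrt{\ell/T}.\tag{A.11}$$

**Error bound.** Let $J$ be the support of the true row and $s_m=|J|\le d$. Problem (2.2) separates over rows. Optimality and (A.10) give
$$0\le\mathcal B\le\frac{3\eta}2\|v_J\|_1-\frac\eta2\|v_{J^c}\|_1.$$
Thus $\|v\|_1\le4\sqrt{s_m}\|v\|_2$ and $\mathcal B\le\frac32\eta\sqrt{s_m}\|v\|_2$. Since $T\ge C_2d^2\ell$, the last term of (A.11) can be absorbed into the left side. This leaves $\|v\|_2^2\le Cs_m\mathcal B$, and therefore $\|v\|_2^2\le Cs_m^3\eta^2$. Sum over rows and use $\sum_ms_m^3\le d^2s$. ∎

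### A.8 Proof of Theorem 5.1

**Part (a).** Take $\theta=\tilde U+1$ in Lemma 3.2. Put $\Phi=e^{\theta F}$ and $\tilde X=\min(X_{t+1},\tilde U)$. We can write
$$u_{t+1}=\alpha(u_t+A\tilde X)+(1-\alpha)(\nu+A\tilde X).$$
Since $\Phi$ is convex and nondecreasing, and $\tilde X$ is bounded,
$$\Phi(u_{t+1})\le\alpha\,\Phi(u_t+A\tilde X)+(1-\alpha)C_0$$
for a large constant $C_0$.

Condition on $u_t=u$, and let $z=\Delta\sum_je^{u_j}\le M\Delta e^{F(u)}$. The probability of exactly one event, located at $j$, is $\Delta e^{u_j}e^{-z}$. The probability of two or more events is at most $z^2$. If $\Delta e^{F(u)}\le\varepsilon_0$ for a small constant $\varepsilon_0$, then (3.3) gives
$$\mathbb E\,\Phi(u+A\tilde X)\le\Phi(u)\big[1+\Delta e^{-z}(C-ce^{F(u)})+Cz^2\big]\le\Phi(u)\big[1+\Delta(C-c'e^{F(u)})\big].$$
After enlarging $C_0$, this is at most $(1-\Delta)\Phi(u)+\Delta C_0$.

Let $\zeta$ be the first $t$ with $\Delta e^{F(u_t)}>\varepsilon_0$. By induction, $\mathbb E[\Phi(u_t);\zeta\ge t]\le C_0$ for all $t$. Markov's inequality gives $\mathbb P(\zeta=t)\le C\Delta^\theta$. A Poisson variable of mean $r$ exceeds $\tilde U$ with probability at most $r^\theta$, so also
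$$\mathbb P(X_{t+1,m}>\tilde U,\ \zeta>t)\le C_0\Delta^\theta.$$
Summing these bounds over $t<T$ and over $m$ proves (a).

**Part (b).** Use the subnetwork and the vector $y$ of (3.2). Then
$$y\cdot u_t=y\cdot\nu+\gamma(A)\sum_{r\le t}\alpha^{t-r}\sum_{j\in S}\min(X_{r,j},\tilde U).$$
Consider a block of $\lceil1/\Delta\rceil$ bins. Whatever happened earlier, after $n$ nonempty bins in this block some node has mean at least $c\Delta e^{c'n}$. The wait for the next nonempty bin is therefore dominated by $1+E_n/(c\Delta e^{c'n})$, where the $E_n$ are independent standard exponentials.

The mean reaches $1$ after $O(\log(1/\Delta))$ nonempty bins. With positive probability independent of $\Delta$, we have $\sum_nE_n/(ce^{c'n})\le1/2$. In that case, for small $\Delta$, the mean reaches $1$ before the block ends. The next count then exceeds $\tilde U$ with probability at least $\mathbb P(\text{Poisson}(1)>\tilde U)$. Each block thus has a fixed conditional chance of clipping, which proves (b). ∎

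### A.9 Supplemental Theorems

**Theorem A.2** ([10, Chapter III]). *Consider two nonexplosive multivariate point processes with positive intensities $\lambda$ and $\lambda'$, each locally bounded on every locally finite path. Their laws are equivalent on each interval $(0,T]$, with log-density*
$$\sum_m\Big[\int_0^T\log(\lambda'_m/\lambda_m)\,dN_m-\int_0^T(\lambda'_m-\lambda_m)\,dt\Big].$$
*If this has a finite limit almost surely under both laws, then the laws are equivalent on $(0,\infty)$.*

**Theorem A.3** (Burkholder [4]). *Let $p\ge1$. If a martingale starts at zero and its increments have $L^{2p}$ norm at most $b$, then its $n$th term has $L^{2p}$ norm at most $C_pb\sqrt n$.*

**Theorem A.4** (Bernstein's inequality; see [24]). *If $f$ is predictable and $|f|\le b$, then for all $x,V>0$,*
$$\mathbb P\Big(\Big|\int_0^Tf\,(dN_m-\lambda_m\,dt)\Big|\ge\sqrt{2Vx}+bx,\ \ \int_0^Tf^2\lambda_m\,dt\le V\Big)\le2e^{-x}.$$
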